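# A neuron-independent magnification law for sensory bottlenecks with Matérn stimuli

Claude

*Autonomous unpublished manuscript*

**Abstract** Sensory maps give more neurons to some parts of the receptor sheet than to others. The bottleneck theory of this magnification was developed for linear, noiseless neurons. Do its predictions hold for nonlinear, noisy ones? We prove a limiting law that does not depend on the neuron model. The stimulus is a Gaussian Matérn field of smoothness $\nu$ and varying amplitude $\sigma$ on a $D$-dimensional sheet, plus an independent, smoother Gaussian background. Receptors have density $\rho$, the loss is the $p$th power of the reconstruction error, and neurons are numerous but far fewer than receptors. If $\nu<D$, then for linear–nonlinear neurons with any nonlinearity and private noise that leave them responsive, topographic codes are asymptotically optimal among all codes. Every asymptotically optimal topographic code places its neurons with density proportional to $(\rho\sigma^p)^{D/(D+p\nu)}$. The smoothness bound cannot be raised, since the law fails for threshold neurons when $\nu>D$. Under further conditions, we also treat metabolic costs, intermittent contact, and narrow bottlenecks.

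## Introduction

The area that a patch of skin or retina occupies in the brain is poorly predicted by its physical size. The fovea is enlarged in visual cortex (Azzopardi and Cowey, 1993), and one small ray of the star-nosed mole is enlarged in its somatosensory map (Catania and Kaas, 1997). Such regions tend to be densely innervated (Johansson and Vallbo, 1979) and heavily used. How many neurons should each of these properties earn?

Edmondson et al. (2019, 2022) made this question precise by passing receptor responses through a bottleneck. For linear, noiseless neurons and independent input regions, the allocation follows from sorting covariance eigenvalues. They found that narrow bottlenecks expand a dense region, whereas wider ones contract it and approach a fixed allocation. They calculated this limit for exponential covariances and fitted it numerically for two smoother ones. They left open the effects of nonlinear responses, noise, other loss functions, and long-range correlations.

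These effects could be large. Nonlinearities supply much of the decorrelation in the retina (Pitkow and Meister, 2012), and optimal response functions depend on where noise enters (Brinkman et al., 2016). Eigenvalue sorting does not solve such models. Optimal populations of noisy linear–nonlinear neurons have instead been sought numerically, one model at a time (Karklin and Simoncelli, 2011).

Here we obtain the limiting allocation without finding the optimal code. For Gaussian Matérn stimuli that are not too smooth, in bottlenecks with many neurons and many more receptors, the neuron model contributes a single constant to the optimal error. That constant cancels from the allocation.

## Results

**Stimuli.** The sheet $\Omega\subset\mathbb R^D$ is a finite disjoint union of bounded regions $\Omega_j$ whose boundaries have zero volume. On $\Omega_j$ the stimulus is

$$X(x)=\sigma(x)Z_j(x)+R(x). \tag{1}$$

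The $Z_j$ are independent centred stationary Gaussian fields with Matérn spectral densities $(2\pi)^{-D}(\gamma_j^2+|\omega|^2)^{-\nu-D/2}$, where $\nu,\gamma_j>0$. Exponential covariance is the case $\nu=1/2$. The amplitude $\sigma\ge0$ is Riemann integrable with positive integral. It is related to the *activation* $a$, the variance of $\sigma Z_j$, by $\sigma^2\propto a\gamma_j^{2\nu}$. The whole sheet may be one region, so no block approximation is required.

The background $R$ is a centred Gaussian field, independent of the $Z_j$ and smoother than them in the following sense. A field $Y$ has *order $\eta$ with constant $A$* if, for every integer $r\ge1$, some linear space of jointly Gaussian variables of dimension less than $r$ approximates every $Y(x)$ to root-mean-square error $Ar^{-\eta}$. We require $R$ to have some order greater than $\nu/D$. Any covariance that is smooth near $\overline\Omega\times\overline\Omega$ qualifies (Lemma 3), however long-ranged or non-monotonic.

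**Receptors.** The receptor density $\rho$ is a positive, Riemann integrable probability density. For each bottleneck width $m$, there are $n=n(m)$ receptors at points $x_i\in\Omega$, with responses $X(x_i)$. They divide $\Omega$ into territories of $\rho$-mass $(1+o(1))/n$, uniformly, each within distance $h_m$ of its receptor. We take

$$m\to\infty,\qquad h_m=o(m^{-1/D}).$$

For regular arrays this means $1\ll m\ll n$, the regime in which the allocations of Edmondson et al. (2022) converge.

**Cells.** A cell receives a vector $y$ of *drives*, each an arbitrary affine function of the receptor responses. It responds with $f(y,U)$, where $U$ is private noise, and it costs $\mathbb E\psi(y)$, where $\psi\ge1$. The functions $f$ and $\psi$ need only be measurable. A *repertoire* is any set of such cell types with a common bound on the number of drives. A linear–nonlinear (LN) neuron has one drive. With $\psi\equiv1$, cost counts neurons.

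A *code* consists of finitely many cells and an arbitrary decoder, which returns estimates $\hat X_i$. For fixed $1\le p<\infty$, its error is

$$\mathcal E=\frac1n\sum_{i=1}^n\mathbb E|X(x_i)-\hat X_i|^p .$$

Let $\mathcal E^*(m)$ be the infimum over codes of cost at most $m$. A sequence of such codes is *efficient* if its error is $(1+o(1))\mathcal E^*(m)$.

The *receptive field* of a cell is the set of receptors with nonzero weight in its drives. We position the cell at any point of this set, or anywhere in $\Omega$ if it is empty. A sequence of codes is *topographic* if receptive field diameters tend uniformly to zero, apart from cells of total cost $o(m)$.

### The limiting allocation does not depend on the neuron model

We need one property of the repertoire. It has *precision* $\kappa>0$ if, for every $L\ge1$, one standard normal variable can be coded at cost $O(L)$ with error $O(L^{-\kappa})$ in the $L^{\max(p,2)}$ norm. Call an LN neuron *responsive* if the probability of some set of responses is not almost everywhere constant as a function of the drive.

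**Proposition 1.** *A repertoire containing a neuron listed below has the stated precision.*

| Neuron | Precision | Resulting range of Theorem 1 |
|---|---|---|
| Noiseless linear, unit cost | every $\kappa$ | all $\nu$ |
| Any responsive LN neuron, bounded $\psi$ | every $\kappa<1$ | $\nu<D$ |
| Any responsive LN neuron, $\psi(y)\le Ce^{C\lvert y\rvert}$ | every $\kappa<1/2$ | $\nu<D/2$ |

The last row includes noisy linear neurons that pay for power, and rectified Poisson neurons that pay for spikes. All three rows cover exponential covariance on a two-dimensional sheet.

Define

$$\beta=\frac{D}{D+p\nu},\qquad I(A)=\int_A(\rho\sigma^p)^\beta\,dx,\qquad M(A)=\frac{I(A)}{I(\Omega)}. \tag{2}$$

**Theorem 1.** *Suppose the repertoire has precision $\kappa$ and $\nu<\kappa D$. Let $A\subset\Omega$ have boundary of zero volume.*

*(i) There is a constant $\Gamma\in(0,\infty)$, depending only on the repertoire, $D$, $\nu$ and $p$, such that*

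$$\mathcal E^*(m)=(1+o(1))\,\Gamma\, I(\Omega)^{1/\beta}\,m^{-p\nu/D}. \tag{3}$$

*Efficient topographic sequences exist.*

*(ii) In every efficient sequence, the share of the error incurred in $A$ tends to $M(A)$.*

*(iii) In every efficient topographic sequence, the share of the budget spent on cells positioned in $A$ tends to $M(A)$. For $A=\Omega_j$, this also holds for every efficient sequence in which each cell reads from a single region.*

### Interplay between activation and receptor density

Take two regions of equal size and equal $\gamma$, with activation ratio $a$ and ratio $d$ of receptors per unit volume. By Theorem 1, the baseline region receives the limiting share

$$\frac{1}{1+(d\,a^{p/2})^{D/(D+p\nu)}}. \tag{4}$$

For noiseless linear neurons with $p=2$ and $D=1$, the values $\nu=1/2,3/2,5/2$ give the square, fourth and sixth roots of $ad$. The last two confirm the fits of Edmondson et al. (2022).

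For exponential covariance in the plane and $p=2$, the allocation ratio is $(ad)^{2/3}$, rather than their $a\sqrt d$. Their relation between covariance and Laplacian eigenvalues is derived in one dimension and does not extend to two. The planar Fourier transform of $e^{-\gamma|x|}$ decays as $|\omega|^{-3}$, not $|\omega|^{-2}$.

The second region is expanded relative to its receptor count exactly when

$$a>d^{2\nu/D}. \tag{5}$$

Within the range of Theorem 1, this boundary depends on neither the neuron model nor $p$.

### Smooth stimuli make the neuron model matter

Call the precision $\kappa$ *exact* if, in addition, every code of cost $L$ for a standard normal $\xi$ has $\mathbb E|\xi-\hat\xi|^p\ge c(1+L)^{-p\kappa}$. Threshold neurons, with response $1_{y>0}$ and unit cost, have exact precision 1 (Appendix 1).

**Theorem 2.** *Suppose the precision $\kappa$ is exact and $\nu>\kappa D$. Take two congruent cubic regions with identical receptor arrays, constant $\rho$, equal $\gamma$, $R=0$, and $\sigma^2$ equal to $1$ and $a\ge1$. Then $\mathcal E^*(m)\ge cm^{-p\kappa}$, so (3) fails.*

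*Give each region its own code, minimizing $v\times\text{error}+\text{cost}$ to within a factor of two. For large $v$, the ratio of their costs lies between $c\,a^{p/(2+2p\kappa)}$ and $C\,a^{p/(2+2p\kappa)}$, with $c,C>0$ independent of $a$.*

This power of $a$ is strictly larger than the one in (4). Beyond $\nu=\kappa D$, the precision of the neurons replaces the smoothness of the stimulus in the exponent.

### Contact frequency acts like receptor density

In touch, a region is often not stimulated at all. Multiply (1) on $\Omega_j$ by a contact variable $B_j\in\{0,1\}$. The vector $(B_j)$ is independent of $X$, has any joint distribution, and is not given to the decoder. Put $u(x)=\mathbb P(B_j=1)>0$ on $\Omega_j$.

**Theorem 3.** *Let the repertoire consist of responsive LN neurons of unit cost, and let $\nu<D$. Replace $\rho$ by $u\rho$ in (2). Then (3) gives the smallest asymptotic error attainable by topographic sequences. Every topographic sequence attaining it has limiting neuron density proportional to*

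$$(u\,\rho\,\sigma^p)^{D/(D+p\nu)}. \tag{6}$$

This optimum is taken over topographic codes only. Without that restriction, two identical regions that are never touched together could share their neurons.

### Narrow bottlenecks favour a single region

The expansion found by Edmondson et al. at narrow widths also extends to nonlinear neurons. It requires a different limit, in which the sheet grows.

**Theorem 4.** *Take two independent cubic regions of side $\ell$, with receptors on lattices of fixed spacings $\Delta_j$ and covariances $a_jC_0$, where $C_0$ is Matérn. Put $\Lambda_j=a_j\sum_{z\in\Delta_j\mathbb Z^D}C_0(z)$, and suppose $\Lambda_2>\Lambda_1$. Use $m$ responsive LN neurons, each reading one region, with $m\to\infty$ and $m=o(\ell^D)$. Any such codes that asymptotically maximize the explained receptor variance place all but $o(m)$ neurons in region 2.*

At equal activation, the denser region has the larger $\Lambda_j$.

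## Discussion

For the stimuli and bottlenecks of Theorem 1, nonlinearity, noise and metabolic cost determine how well a population performs, but not how its budget is divided. The smoother background affects neither to leading order. The loss function does change the allocation, through the explicit dependence on $p$ in (2).

### Comparison with previous approaches

The allocation problem is due to Edmondson et al. (2019, 2022). For noiseless linear neurons, squared error and a continuum of receptors, the exponent in (2) follows from classical eigenvalue asymptotics (Widom, 1963; Birman and Solomyak, 1980). That case is not new here.

Doi and Lewicki (2014) solved a noisy linear model. Shevchenko et al. (2023) characterized optimal shallow autoencoders for Gaussian inputs, with noiseless odd nonlinearities, a linear decoder and squared error. Ganguli and Simoncelli (2014) derived power laws for tuning curves over a scalar stimulus, using Fisher information. Theorem 1 concerns the exact reconstruction error of a spatial field, and it prescribes no form for the response function, receptive field or decoder.

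Our method borrows from quantization theory. Tiling arguments that produce an unknown constant but a known point density go back to Zador (1982) and Bucklew (1984); see Graf and Luschgy (2000). Sharp quantization asymptotics were obtained for Gaussian processes under squared error by Luschgy and Pagès (2004). Dereich and Scheutzow (2006) treated fractional Brownian motion in $L^p$, and their combination of self-similarity with a cheaply coded coarse component is the closest precedent for Lemma 4. Discarding smoother terms follows Birman and Solomyak, and Lemma 2 is an analogue of the inequality of Carl (1981).

A quantizer may compute any function of the whole signal, and its precision on a scalar grows exponentially with the budget. Neurons have a prescribed response and may gain precision only polynomially. This difference produces the transition in Theorem 2.

### Implications for sensory processing

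In the regime of Theorem 1, higher receptor density alone always lowers the resources per receptor. Within this model, over-representation beyond receptor counts therefore points to unequal stimulus statistics or to a narrow bottleneck.

Error and neurons also have the same limiting distribution, so the local error per receptor is proportional to the local number of neurons per receptor. Testing this prediction does not require knowing $\Gamma$.

### Limitations and future work

We give no rate of convergence, no rate at which receptive fields shrink, and no value for $\Gamma$. The boundary case $\nu=\kappa D$ and bottlenecks comparable to the receptor count remain open. Stimuli are Gaussian apart from contact, receptors are noiseless, noise is independent between cells, and decoding is free. Stimuli dominated by randomly placed edges may follow a different law.

## Methods

We first express the problem through a single coding cost, and then derive the theorems from two properties of that cost. The supporting proofs are in Appendices 1–5. Throughout,

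$$\alpha=\nu/D,\qquad q=p\beta,\qquad 1/q=1/p+\alpha,$$

and $c,C$ denote positive constants that may change between lines.

### The cost of coding a field

A *field* is a jointly measurable centred Gaussian process of bounded variance on a bounded set. A code for a field $Y$ takes its drives from the closed linear span of the values of $Y$, plus constants. Define

$$J(Y)=\inf_{\text{codes}}\Big\{\mathbb E\int|Y-\hat Y|^p\,dx+\text{cost}\Big\}.$$

This depends on $Y$ only through its covariance. The empty code is allowed.

Let $\pi=\pi_m$ send each territory to its receptor. For a code of the receptors, put

$$e_m(A)=m^{p\alpha}\,\mathbb E\int_A|X\circ\pi-\hat X\circ\pi|^p\rho\,dx .$$

Then $e_m(\Omega)=(1+o(1))m^{p\alpha}\mathcal E$. Since $h_m\to0$, assigning errors to territories instead of receptors does not change weak limits. Let $\mu_m$ be the measure that places each cell's cost, divided by $m$, at its position.

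The next two propositions assume $\nu<\kappa D$ and allow $\sigma$ to vanish.

**Proposition 2.** *There is $Q\in(0,\infty)$, depending only on the repertoire, $D$, $\nu$ and $p$, such that for every Riemann integrable $w\ge0$,*

$$\frac1mJ\big(m^{1/q}(w\rho)^{1/p}\,X\circ\pi\big)\to Q\int w^\beta\,dI .$$

*In particular, every sequence of codes satisfies*

$$\int w\,de_m+\mu_m(\Omega)\ge Q\int w^\beta\,dI-o(1). \tag{7}$$

**Proposition 3.** *Let $K$ be a finite union of closed cubes inside an open set $O\subset\Omega_j$. Let $mN_m(O)$ be the cost of the cells whose receptive fields meet $O$. For every $v>0$, every sequence of codes satisfies*

$$v\,e_m(K)+N_m(O)\ge Qv^\beta I(K)-o(1). \tag{8}$$

We will repeatedly use a fact about tangent lines. If numbers $e,\mu,I$ satisfy $ve+\mu\ge QIv^\beta$ for all $v>0$, with equality at $v_0$, then

$$e=\beta QIv_0^{\beta-1},\qquad \mu=(1-\beta)QIv_0^\beta. \tag{9}$$

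### Allocation in the bottleneck

**Proof of Theorem 1.** Define $v_*$ and $e_*$ by

$$(1-\beta)QI(\Omega)v_*^\beta=1,\qquad e_*=\beta QI(\Omega)v_*^{\beta-1}.$$

Then $v_*e_*+1=QI(\Omega)v_*^\beta$. Also $e_*=\Gamma I(\Omega)^{1/\beta}$, with $\Gamma=\beta(1-\beta)^{p\alpha}Q^{1/\beta}$.

*Part (i).* For codes of cost at most $m$, (7) with $w=v_*$ gives $\liminf e_m(\Omega)\ge e_*$.

For the converse, fix $v<v_*$ and partition space into half-open cubes $T$ of side $\delta$. Apply Proposition 2 with $w=v$ to each of the finitely many nonzero stimuli $1_TX$, and choose a code within 1 of the infimum. Its drives can be written using only receptors in $T$.

Combine these codes, and average the estimate of $X\circ\pi$ over each territory with weight $\rho$. By Jensen's inequality, averaging does not increase the error. Hence

$$v\,e_m(\Omega)+\mu_m(\Omega)\le QI(\Omega)v^\beta+o(1).$$

Inequality (7) holds for every constant weight, so (9) applies to each limit point of $(e_m(\Omega),\mu_m(\Omega))$. It gives

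$$\mu_m(\Omega)\to(v/v_*)^\beta<1,\qquad e_m(\Omega)\to e_*(v/v_*)^{\beta-1}.$$

Let $v\uparrow v_*$ and $\delta\downarrow0$ sufficiently slowly with $m$. The resulting sequence is topographic, costs at most $m$, and attains $e_*$.

*Part (ii).* Apply (7) to an efficient sequence with $w=v_*(1+z1_A)$, where $|z|<1$. After cancelling $v_*e_*+1$,

$$\liminf z\,e_m(A)\ge e_*M(A)\,\frac{(1+z)^\beta-1}{\beta}.$$

Dividing by $z$ and letting $z\to0$ from each side gives $e_m(A)\to e_*M(A)$.

*Part (iii).* Take a subsequence of an efficient topographic sequence along which $e_m\to e$ and $\mu_m\to\mu$ weakly on $\overline\Omega$. Apart from cost $o(m)$, the cells meeting $O$ are positioned within $o(1)$ of $O$. Passing to the limit in (8) and shrinking $O$ to $K$ gives

$$v\,e(K)+\mu(K)\ge Qv^\beta I(K).$$

Disjoint unions of such sets exhaust any open set up to arbitrarily small $I$-measure. By outer regularity,

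$$v\,e+\mu\ge Qv^\beta I\quad\text{as measures, for every }v>0. \tag{10}$$

At $v=v_*$, the left side has total mass at most $v_*e_*+1$, which is the total mass of the right side. The two measures are therefore equal at $v_*$. Applying (9) to each Borel set gives $\mu=M$. All subsequential limits agree, so $\mu_m(A)\to M(A)$.

For the last assertion, combine part (ii) with (8) at $v=v_*$, taking $O$ to be the interior of $\Omega_j$. This gives $\liminf N_m(O)\ge M(K)$, and exhausting $O$ gives the lower bound $M(\Omega_j)$. When each cell reads one region, these costs are disjoint and their shares sum to at most 1. Each lower bound is therefore a limit. ∎

### Smooth stimuli

**Proof of Theorem 2.** Let $\xi$ be the standardized value of $Z_j$ at a fixed point of its region. Matérn covariances are positive and continuous. Thus $Z_j(x)=\varphi(x)\xi+V(x)$, with $V$ independent of $\xi$ and $\varphi\ge c$ on the region.

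Condition on $V$ and on the other region. A code of cost $L$ becomes a code for $\xi$ whose cost has mean $L$, and each receptor estimate in region $j$ yields an estimate of $\xi$. Exactness and Jensen's inequality bound the region's error below by $c\sigma^p(1+L)^{-p\kappa}$. This proves the first claim.

Put $b=1/(1+p\kappa)$ and $S=v\sigma^p$. By Lemmas 2 and 3, the region's optimal objective is at most $CS^b$. A code within a factor of two therefore satisfies

$$L\le CS^b,\qquad S(1+L)^{-p\kappa}\le CS^b.$$

For large $v$, these give $cS^b\le L\le CS^b$. The two values of $S$ have ratio $a^{p/2}$. ∎

### Intermittent contact

**Proof of Theorem 3.** Define $I$, $M$, $v_*$ and $e_*$ using $u\rho$, and write $u_j=\mathbb P(B_j=1)$.

Condition on any contact pattern with $B_j=1$. The drives are then Gaussian, and the proof of Proposition 3 applies unchanged. Use it with weight $vu_j$ and average over these patterns. The unconditional error is at least $u_j$ times the error given $B_j=1$, and neuron counts do not depend on the pattern. So (8) holds with the new $I$.

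Consequently (10) holds for every limit of a topographic sequence with bounded $e_m(\Omega)$. Its total mass at $v_*$ gives the lower bound $e_*$. If that bound is attained, the argument for part (iii) gives $\mu=M$.

For attainment, repeat the construction in part (i) on the sets $T\cap\Omega_j$, with weights $vu_j$. This succeeds if the decoder knows the $B_j$. By Appendix 1, $O(\sqrt m)$ further neurons, connected to one receptor of nonzero variance in $\Omega_j$, determine $B_j$ with error probability $O(e^{-c\sqrt m})$. A region with no such receptor needs no code.

Clip all estimates to $[-m,m]$ and multiply them by the detected $B_j$. By Gaussian tail bounds and the Cauchy–Schwarz inequality, the added error is smaller than every power of $1/m$. ∎

### Narrow bottlenecks

**Proof of Theorem 4.** Let $\zeta$ be the supremum of explained variance per neuron, over all codes for standard normal vectors of any dimension. Proposition 1 gives $\zeta>0$. Since $k$ neurons see only $k$ linear functionals, $\zeta\le1$.

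For a Gaussian vector with eigenvalues $\lambda_i$ and standardized principal components $\xi_i$, the best decoder explains

$$\sum_i\lambda_i\operatorname{Var}\mathbb E[\xi_i\mid\text{responses}]\le\lambda_{\max}\zeta k .$$

Row sums bound the largest eigenvalue in region $j$ by $\Lambda_j$. By independence, an allocation $(m_1,m_2)$ explains at most $\zeta(\Lambda_1m_1+\Lambda_2m_2)$.

Szegő's theorem states that the eigenvalue distribution of growing multilevel Toeplitz matrices tends to the distribution of their continuous symbol (Tyrtyshnikov, 1996). The symbol of region 2 has maximum $\Lambda_2$, so its leading $o(\ell^D)$ eigenvalues all tend to $\Lambda_2$.

Apply copies of a fixed code that nearly attains $\zeta$ to the leading $O(m)$ components of region 2. This shows that the optimum is at least $(1-o(1))\zeta\Lambda_2m$. Comparing the two bounds gives $m_1=o(m)$. ∎

## References

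Azzopardi P, Cowey A. 1993. Preferential representation of the fovea in the primary visual cortex. *Nature* **361**:719–721.

Birman MS, Solomyak MZ. 1980. *Quantitative Analysis in Sobolev Imbedding Theorems and Applications to Spectral Theory*. American Mathematical Society.

Brinkman BAW, Weber AI, Rieke F, Shea-Brown E. 2016. How do efficient coding strategies depend on origins of noise in neural circuits? *PLOS Computational Biology* **12**:e1005150.

Bucklew JA. 1984. Two results on the asymptotic performance of quantizers. *IEEE Transactions on Information Theory* **30**:341–348.

Carl B. 1981. Entropy numbers, s-numbers, and eigenvalue problems. *Journal of Functional Analysis* **41**:290–306.

Catania KC, Kaas JH. 1997. Somatosensory fovea in the star-nosed mole. *Journal of Comparative Neurology* **387**:215–233.

Dereich S, Scheutzow M. 2006. High-resolution quantization and entropy coding for fractional Brownian motion. *Electronic Journal of Probability* **11**:700–722.

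Doi E, Lewicki MS. 2014. A simple model of optimal population coding for sensory systems. *PLOS Computational Biology* **10**:e1003761.

Edmondson LR, Jiménez Rodríguez A, Saal HP. 2019. Nonlinear scaling of resource allocation in sensory bottlenecks. *Advances in Neural Information Processing Systems* **32**.

Edmondson LR, Jiménez Rodríguez A, Saal HP. 2022. Expansion and contraction of resource allocation in sensory bottlenecks. *eLife* **11**:e70777.

Ganguli D, Simoncelli EP. 2014. Efficient sensory encoding and Bayesian inference with heterogeneous neural populations. *Neural Computation* **26**:2103–2134.

Graf S, Luschgy H. 2000. *Foundations of Quantization for Probability Distributions*. Springer.

Johansson RS, Vallbo AB. 1979. Tactile sensibility in the human hand. *Journal of Physiology* **286**:283–300.

Karklin Y, Simoncelli EP. 2011. Efficient coding of natural images with a population of noisy linear-nonlinear neurons. *Advances in Neural Information Processing Systems* **24**.

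Luschgy H, Pagès G. 2004. Sharp asymptotics of the functional quantization problem for Gaussian processes. *Annals of Probability* **32**:1574–1599.

Pitkow X, Meister M. 2012. Decorrelation and efficient coding by retinal ganglion cells. *Nature Neuroscience* **15**:628–635.

Shevchenko A, Kögler K, Hassani H, Mondelli M. 2023. Fundamental limits of two-layer autoencoders, and achieving them with gradient methods. *International Conference on Machine Learning*. arXiv:2212.13468.

Stein EM. 1970. *Singular Integrals and Differentiability Properties of Functions*. Princeton University Press.

Tyrtyshnikov EE. 1996. A unifying approach to some old and new theorems on distribution and clustering. *Linear Algebra and its Applications* **232**:1–43.

Widom H. 1963. Asymptotic behavior of the eigenvalues of certain integral equations. *Transactions of the American Mathematical Society* **109**:278–295.

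Zador PL. 1982. Asymptotic quantization error of continuous signals and the quantization dimension. *IEEE Transactions on Information Theory* **28**:139–149.

## Appendix 1

### Precision of LN neurons

**Proof of Proposition 1.** A noiseless linear neuron transmits $\xi$ exactly.

For a responsive neuron, choose a set of responses whose probability $P(y)$ is not almost everywhere constant, and call these responses *hits*. Let $N,N'$ be independent standard normals. The smooth function $H(\theta)=\mathbb EP(\theta+N)$ is not constant, because Gaussian convolution is injective on bounded functions.

*Bounded cost.* Choose $\theta_0,\theta_1$ with $H(\theta_0)-H(\theta_1)=3\delta>0$, and put

$$G(y)=\mathbb EP(\theta_0+N+yN')-\mathbb EP(\theta_1+N+yN').$$

The function $G$ is continuous and $G(0)=3\delta$. It tends to zero as $|y|\to\infty$, since the total variation distance between the two drive distributions does. Choose $0<y_0<y_1$ such that $G\ge2\delta$ for $|y|\le y_0$ and $G\le\delta$ for $|y|\ge y_1$.

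A *test* of an input $y$ uses two pools of $l$ neurons. Their drives are $\theta_0+N_i+yN_i'$ and $\theta_1+N_i+yN_i'$, with parameters drawn independently for every neuron. The test accepts if the first hit frequency exceeds the second by more than $3\delta/2$. By Hoeffding's inequality, it accepts when $|y|\le y_0$ and rejects when $|y|\ge y_1$, except with probability $O(e^{-cl})$.

For small $\varepsilon$, set $l=\lceil\log^2(1/\varepsilon)\rceil$. Test $(\xi-z)/\varepsilon$ for each $z$ in a grid of spacing $\varepsilon y_0$ in $[-l,l]$. Return the first accepted $z$, or zero if there is none.

The error is at most $y_1\varepsilon$ outside an event of probability $O(l\varepsilon^{-1}e^{-cl})$, and it never exceeds $|\xi|+l$. Its $L^{\max(p,2)}$ norm is therefore $O(\varepsilon)$. Some fixed choice of the parameters does at least as well. The code uses $O(\varepsilon^{-1}\log^4(1/\varepsilon))$ neurons, which gives every $\kappa<1$.

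*Cost of at most exponential growth.* Choose an interval $[\theta-\delta,\theta+\delta]$ on which $|H'|\ge c$. For large integer $L$, use $L$ neurons with drives $\theta+N_i+\delta\xi/\log L$. Clip their hit frequency to the image of this interval, and invert $H$. The error norm is $O(L^{-1/2}\log L)$ and the mean cost is $O(L)$. By Markov's inequality, some fixed choice of the $N_i$ satisfies both bounds. This gives every $\kappa<1/2$. ∎

### Contact detection

Apply one test with $l=\lceil\sqrt m\rceil$ to $y=gB_jX(x_i)$. Choose the gain $g$ so large that $\mathbb P(|gX(x_i)|<y_1)\le e^{-m}$. Acceptance then indicates $B_j=0$, with error probability $O(e^{-c\sqrt m})$. Fix the parameters by averaging.

### Threshold neurons

With $O(L)$ thresholds, one can round $\xi/(1+|\xi|)$ towards zero to a multiple of $1/L$. This determines $\xi$ to within $(1+|\xi|)^2/L$, giving precision 1.

Conversely, $L$ thresholds allow at most $L+1$ estimates. With probability at least $1/2$, $\xi$ is farther than $c/(L+1)$ from all of them. The precision is therefore exact.

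## Appendix 2

### Properties of the coding cost

**Lemma 1.**

*(a) Let $Y$ and $V$ be independent fields. Consider cells with arbitrary drives jointly Gaussian with them, and any decoder for $Y+V$. The integrated error, plus the cost of those cells that have a drive correlated with $Y$, is at least $J(Y)$. In particular, extra Gaussian inputs do not lower $J$, and $\operatorname{Cov}Y\preceq\operatorname{Cov}Y'$ implies $J(Y)\le J(Y')$.*

*(b) If $|g(x)|\le1$, then $J(gY)\le J(Y)$.*

*(c) If finitely many sets $S_i$ cover the domain, then $J(Y)\le\sum_iJ(Y|_{S_i})$.*

*(d) For finitely many jointly Gaussian fields $Y_i$, and $\lambda_i>0$ with $\sum_i\lambda_i\le1$, we have $J(\sum_iY_i)\le\sum_iJ(Y_i/\lambda_i)$.*

**Proof.** For (a), split each drive into its projection on the span of $Y$ and a remainder. The remainders and $V$ are jointly independent of $Y$. Condition on them, and on the private noise of the cells whose projections all vanish.

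Those cells now have constant responses and can be deleted. In the other cells, the remainders become constant offsets. Subtracting the known $V$ from the estimate leaves a code for $Y$, whose objective is at least $J(Y)$. Averaging proves the bound. If $\operatorname{Cov}Y\preceq\operatorname{Cov}Y'$, then $Y'$ has the law of $Y+V$ for an independent $V$.

By (a), a code may use any jointly Gaussian drives. For (b), multiply the estimate by $g$. For (c) and (d), run the separate codes side by side. In (d), the errors $z_i$ satisfy $|\sum z_i|^p\le\sum|z_i/\lambda_i|^p$ by convexity. ∎

**Lemma 2.** *Suppose the repertoire has precision $\kappa$. If $Y$ has order $\eta\ne\kappa$ with constant $A$, then*

$$J(Y)\le CA^{p/(1+p\min(\eta,\kappa))}.$$

*The constant $C$ depends on the field only through $\eta$ and a bound on the volume of its domain.*

**Proof.** Put $b=1/(1+p\kappa)$. First let $Y=\sum_{i\le r}\varphi_i\xi_i$, with independent standard normals $\xi_i$ and $\sum_i\varphi_i(x)^2\le A^2$. Code each $\xi_i$ at cost $O(L)$, and centre the estimates. The errors are independent and centred, so the Marcinkiewicz–Zygmund and Minkowski inequalities in $L^{\max(p,2)}$ give

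$$J(Y)\le C(rL+A^pL^{-p\kappa}).$$

Take $L=(A^p/r)^b$ if $A^p\ge r$, and use the empty code otherwise. In both cases,

$$J(Y)\le Cr^{1-b}A^{pb}. \tag{11}$$

In general, let $Y^{(j)}$ be the projection of $Y$ on the approximating space for $r=2^j$, so that $Y^{(0)}=0$. The increment $Y^{(j+1)}-Y^{(j)}$ has rank at most $3\cdot2^j$ and standard deviation at most $2A2^{-j\eta}$. Put $\tau=1-b(1+p\eta)$. For weights with $\sum_{j<l}\lambda_j\le1/2$, Lemma 1(d) and (11) give

$$J(Y)\le CA^{pb}\sum_{j<l}\lambda_j^{-pb}2^{j\tau}+CA^p2^{-lp\eta}.$$

If $\eta>\kappa$, then $\tau<0$. Take $\lambda_j=c(j+1)^{-2}$ and let $l\to\infty$.

If $\eta<\kappa$, then $\tau>0$. For $A\le1$, the empty code suffices. Otherwise choose $l$ with $2^l\le A^{p/(1+p\eta)}<2^{l+1}$, and take $\lambda_j=c(l-j)^{-2}$. Both terms are then $O(2^l)$. ∎

**Lemma 3.** *On a bounded set, a stationary field with spectral density at most $A^2(1+|\omega|^2)^{-\nu'-D/2}$ has order $\nu'/D$ with constant $CA$. A field with bounded mean-square derivatives of all orders near the closure of its domain has every order.*

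**Proof.** Split the spectrum at $|\omega|=k\ge1$. The high-frequency part has standard deviation at most $CAk^{-\nu'}$. For an integer $l>\nu'$, the $l$th derivatives of the low-frequency part have standard deviation at most $CAk^{l-\nu'}$.

Taylor polynomials of degree $l-1$ on cubes of side $1/k$ therefore approximate the low-frequency part to within $CAk^{-\nu'}$, using $O(k^D)$ Gaussian coefficients. Take $k=cr^{1/D}$, and use the zero space for bounded $r$. The Taylor step alone proves the second statement. ∎

## Appendix 3

### The homogeneous sheet

From now on, $\nu<\kappa D$. Put $s=\nu+D/2$. Realize the Matérn fields as $Z^\gamma=G_\gamma*W$, where $W$ is white noise and $\hat G_\gamma(\omega)=(\gamma^2+|\omega|^2)^{-s/2}$. Write $Z=Z^1$. Then $Z^\gamma$ has the law of $\gamma^{-\nu}Z(\gamma\,\cdot)$.

Fix $\delta\in(0,1]$ with $\nu+\delta<\kappa D$, and define $q'<q$ by $D/q'=D/q+\delta$. For fixed $\gamma$ and all $k\ge1$,

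$$|\hat G_\gamma-\hat G_k|\le C(1+|\omega|^2)^{-s/2}\min\Big(1,\frac{k^2}{1+|\omega|^2}\Big)\le Ck^\delta(1+|\omega|^2)^{-(s+\delta)/2}.$$

On a fixed bounded set, Lemmas 2 and 3 now give

$$J\big(t(Z^\gamma-Z^k)\big)\le C(tk^\delta)^{q'}. \tag{12}$$

The same bound holds after composition with $\pi$, which preserves order and its constant.

**Lemma 4.** *Let $F(t)=J(tZ|_{[0,1]^D})$. As $t\to\infty$, $t^{-q}F(t)$ tends to a limit $Q\in(0,\infty)$.*

**Proof.** For an integer $k$, write $Z=Z^k+(Z-Z^k)$ and cut the unit cube into $k^D$ equal cubes. Since $D/q=\nu+D/p$, a change of variables shows that $tk^{D/q}Z^k$ has coding cost $F(t)$ on each small cube. For $0<\lambda<1$, Lemma 1(c,d) and (12) give

$$F(tk^{D/q})\le k^D\big(F(t/\lambda)+C_\lambda t^{q'}\big).$$

The function $F$ is nondecreasing. Letting $k\to\infty$ therefore gives, for every $t$,

$$\limsup_{T\to\infty}T^{-q}F(T)\le t^{-q}F(t/\lambda)+C_\lambda t^{q'-q}<\infty .$$

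Let $t/\lambda\to\infty$ along a sequence realizing the lower limit, and then let $\lambda\to1$. This proves that the limit exists and is finite.

For positivity, take $\varphi\in C_c^\infty((0,1)^D)$ equal to 1 on a smaller cube. Put $\varphi_i(x)=\varphi(kx-i)$ for the $r=k^D$ indices $i\in\{0,\dots,k-1\}^D$. Disjointness of supports and interpolation between integer Sobolev norms give

$$\Big\|\sum_ic_i\varphi_i\Big\|_{H^s}^2\le Ck^{2\nu}\sum_ic_i^2 .$$

The variance of a linear functional of $Z$ is its squared $H^{-s}$ norm. By duality, $\operatorname{Cov}Z$ dominates the covariance of $ck^{-\nu}\sum_i\xi_i\varphi_i$, where the $\xi_i$ are independent standard normals.

A code for this last field yields an estimate of each $\xi_i$, by averaging over the cube where $\varphi_i=1$. If its cost is at most a sufficiently small multiple of $r$, it has at most $r/2$ drives. Given the drives, the covariance of $(\xi_i)$ is a projection $\Pi$ of rank at least $r/2$. Hence

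$$\sum_i\mathbb E|\xi_i-\hat\xi_i|\ge\sqrt{2/\pi}\sum_i\Pi_{ii}^{1/2}\ge cr .$$

Lemma 1(a) and Jensen's inequality give $F(t)\ge c\min(k^D,t^pk^{-p\nu})$. Taking $k=\lceil t^{q/D}\rceil$ proves $Q>0$. ∎

## Appendix 4

### Heterogeneous sheets

Call a field $V$ *negligible* if $J(tV)=o(t^q)$. By Lemma 2, every field of order greater than $\alpha$ is negligible. Adding a jointly Gaussian negligible field to $Y$ changes neither the upper nor the lower limit of $t^{-q}J(tY)$. This follows by applying Lemma 1(d) in both directions, with weights $\lambda$ and $1-\lambda$, and letting $\lambda\to1$.

The next lemma shows that cells mixing distant patches bring no gain at leading order.

**Lemma 5.** *Let $K_i$ be finitely many disjoint closed cubes. On $K_i$, let $Y=g_i\,G_{\gamma_i}*W_i$ with $g_i>0$. The $W_i$ are chosen, with repetition allowed, from a family of independent white noises. Then*

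$$t^{-q}J(tY)\to Q\sum_ig_i^q|K_i| .$$

**Proof.** Restrict each $W_i$ to a neighbourhood of $K_i$, choosing these neighbourhoods to be disjoint. The Bessel kernel $G_\gamma$ is smooth away from zero, and its derivatives decay exponentially (Stein, 1970). By Lemma 3, the discarded part is negligible.

The remaining fields are independent, whether or not the $W_i$ were. Changing $\gamma_i$ is also negligible, by (12). The upper and lower limits therefore depend only on the $g_i$ and the side lengths. In particular, the cubes can be moved freely while they stay disjoint.

Take the $W_i$ to be independent. Dilating one cube by $\tau$ and multiplying its field by $\tau^{-D/p}$ preserves $J$. In law, this replaces $(g_i,\gamma_i)$ by $(g_i\tau^{-D/q},\gamma_i/\tau)$, and it preserves $g_i^q|K_i|$. We can thus make every $g_i$ equal to 1. By the preceding paragraph, we may then assume $Y=Z$ on $S=\bigcup_iK_i$.

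The same dilation and Lemma 4 give the limit $Q|K|$ for $Z$ on a single cube $K$. Lemma 1(c) now gives the upper bound $Q|S|$.

For the lower bound, enclose $S$ in a cube $K$. Cover $K\setminus S$ by finitely many cubes of total volume at most $|K|-|S|+\varepsilon$. Lemma 1(c) gives

$$Q|K|\le\liminf t^{-q}J(tY)+Q(|K|-|S|+\varepsilon).$$

Let $\varepsilon\to0$. ∎

### Finitely many receptors

**Proof of Proposition 2.** Put $t=m^{1/q}$. We first show that, for each fixed $A>0$,

$$J(At\,R\circ\pi)=o(m),\qquad J\big(At(Z_j\circ\pi-Z_j)\big)=o(m). \tag{13}$$

The first statement follows from Lemma 2. For the second, take $k=\varepsilon m^{1/D}$, build $Z^k$ from the same noise as $Z_j$, and write

$$Z_j\circ\pi-Z_j=(Z_j-Z^k)\circ\pi-(Z_j-Z^k)+(Z^k\circ\pi-Z^k).$$

Apply Lemma 1(d) with equal weights. By (12), the first two terms contribute at most $C\varepsilon^{\delta q'}m$. With the empty code, the third contributes at most

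$$Ct^pk^{-p\nu}\sup_{|y|\le kh_m}\mathbb E|Z(y)-Z(0)|^p=\varepsilon^{-p\nu}\,o(m),$$

because $kh_m\to0$. Letting $m\to\infty$ and then $\varepsilon\to0$ proves (13).

By (13) and Lemma 1(b,d), it suffices to prove the proposition, for all $w$, with $X\circ\pi$ replaced by

$$X'_m=\sum_j\big((\sigma1_{\Omega_j})\circ\pi\big)Z_j .$$

Take a fine grid, retain the cubes interior to a region, and shrink them slightly to obtain disjoint closed cubes $K_i$. For large $m$, $\pi$ maps $K_i$ into its original grid cube. On $K_i$, the field $(w\rho)^{1/p}X'_m$ is then a single $Z_j$ times a multiplier lying between constants $g_i^-$ and $g_i^+$. These are the products of the infima, and of the suprema, of $(w\rho)^{1/p}$ and $\sigma$ on the grid cube.

By Lemma 1(b) and Lemma 5, all limit points of $J/m$ on $\bigcup_iK_i$ lie between

$$Q\sum_i(g_i^-)^q|K_i|\quad\text{and}\quad Q\sum_i(g_i^+)^q|K_i|.$$

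Cubes with a zero constant are omitted from the corresponding bound.

The rest of $\Omega$ is covered by finitely many cubes of small total volume $\varepsilon$. The multipliers are bounded, so Lemmas 1 and 5 bound its contribution by $C\varepsilon+o(1)$. As the grid is refined and the shrinkage removed, $\varepsilon\to0$ and both Riemann sums tend to

$$Q\int(w\rho)^{q/p}\sigma^q\,dx=Q\int w^\beta\,dI .$$

Finally, any receptor code gives a code for the field in the proposition. Its objective is $m\big(\int w\,de_m+\mu_m(\Omega)\big)$, which proves (7). ∎

## Appendix 5

### Distant cells cannot replace local ones

**Proof of Proposition 3.** Choose $\chi\in C_c^\infty(O)$ with $0\le\chi\le1$ and $\chi=1$ near $K$. Fix $0<\lambda<1$. We claim that, for sufficiently large $k\ge\gamma_j$,

$$\operatorname{Cov}(\lambda\chi Z^k)\preceq\operatorname{Cov}(Z^k)\preceq\operatorname{Cov}(Z_j). \tag{14}$$

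The second inequality holds because $\hat G_k\le\hat G_{\gamma_j}$.

For the first, regard $G_k$ as a convolution operator. It suffices to show that $G_k\chi G_k^{-1}$ has norm at most $1/\lambda$ on $L^2$. Its Fourier kernel is that of multiplication by $\chi$, times $\hat G_k(\omega)/\hat G_k(\omega')$. This ratio differs from 1 by at most $(1+|\omega-\omega'|/k)^s-1$. Young's inequality gives

$$\|G_k\chi G_k^{-1}\|\le1+C\int|\hat\chi(\omega)|\big((1+|\omega|/k)^s-1\big)\,d\omega .$$

The right side tends to 1 as $k\to\infty$, which proves (14).

Fix such a $k$. We may realize $Z_j=\lambda\chi Z^k+V$, with $Z^k$ independent of $V$, of $R$, and of the other regions. On $K$, for large $m$, the target $X\circ\pi$ equals $\lambda(\sigma Z^k)\circ\pi$ plus an independent field. Any cell whose receptive field misses $O$ has drives independent of $Z^k$. Lemma 1(a) therefore gives

$$v\,e_m(K)+N_m(O)\ge\frac1mJ\Big(m^{1/q}(v\lambda^p1_K\rho)^{1/p}\,(\sigma Z^k)\circ\pi\Big).$$

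By Proposition 2, applied to the stimulus $\sigma Z^k$, the right side tends to $Q\lambda^qv^\beta I(K)$. Letting $\lambda\to1$ proves (8). ∎
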